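# Spatially Varying Blurring Operators and Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolution can be applied in almost linear time, however irregular its kernel. We ask what remains of this fact when an arbitrary point spread function is deformed smoothly across the image, as in defocus through a coded aperture. The deformation is a smooth map with invertible partial Jacobians, and no group structure is assumed.

Let $\omega\le 9/4$ be the exponent of matrix multiplication, and let $\eta>0$. On band-limited two-dimensional images with $N$ pixels, every such blur can be applied to inverse polynomial accuracy in $O(N^{1+\omega/6+\eta})\le O(N^{11/8+\eta})$ operations, given constants precomputed from the geometry. Conversely, suppose that the torsion of the deformation is nonzero, as it is for defocus with varying depth. Then $N^\eta$ blurs compute about $N^{2/3-\eta}$ independent products of matrices of size $N^{1/6-\eta}$, again to inverse polynomial accuracy. An almost linear blurring algorithm would therefore multiply matrices in almost quadratic amortized time. Both results have versions in higher dimension.

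Finally, we consider exact computation on polynomial images. For every non-constant polynomial depth map, some aperture requires at least a constant times $N^{\omega/2}$ linear operations, even after unlimited preprocessing.

## 1 Introduction

Iterative image restoration spends most of its time applying a blurring operator and its adjoint. For a stationary blur on $N$ pixels, the FFT does this in $O(N\log N)$ operations, with no assumption on the point spread function (PSF). For a spatially varying blur, the direct method takes up to $N^2$ operations.

Escande and Weiss [11] showed that a sparse matrix in a wavelet basis reduces this cost to $O(N\epsilon^{-d/M})$ in dimension $d$, provided that the kernel has $M$ bounded derivatives. Their hypothesis combines two properties: the PSF is smooth, and it varies smoothly. The FFT does not need the first one, and some instruments are designed to violate it. Coded apertures and diffusers produce wide PSFs with fine structure, whose size changes with the depth of the source [2, 16].

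This paper studies the resulting question: *is there an analogue of the FFT for a PSF of arbitrary shape that is deformed smoothly across the image?* We show that the question is tied, in both directions, to the complexity of matrix multiplication.

### Existing approaches

**Diffeomorphisms and convolutions.** Some blurs become convolutions after a change of variables [22]. They can be applied in almost linear time for every PSF. Not all blurs have this form [17], but this does not exclude other almost linear algorithms.

**Weighted convolutions.** Windowed convolutions [19], product-convolution expansions [12] and expansions of a rotated or dilated filter [18] use one FFT convolution per term. In two dimensions, the dilates of a wide PSF with pixel-scale detail require about $\sqrt N$ terms, hence about $N^{3/2}$ operations. Rotationally symmetric systems are handled at the same cost [15]. We know of no earlier exponent below $3/2$ for general apertures and depth maps.

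**Sparse and hierarchical matrices.** Wavelet compression [11] and hierarchical matrices [24] exploit the smoothness of the kernel. For a PSF with pixel-scale detail, the derivatives of order $M$ have size $N^{M/d}$, and the bound of [11] becomes quadratic in $N$.

**Noncommutative convolutions.** Convolution on a finite group decomposes into matrix products, and Cohn and Umans [8] used this to design matrix multiplication algorithms. Twisted convolution represents the composition of operators [13]. Multiplying differential operators is equivalent to multiplying matrices [5, 14]. These results rely on an associative law, which a general blur does not have.

### 1.1 Contributions of the paper

Our main observation is that *every* smoothly deformed blur becomes a twisted convolution after localization in space and frequency. For an image of side $n$, the windows have side $n^{2/3}$ pixels and the frequency bands have width $n^{2/3}$. The twist is given by a differential invariant of the deformation, its torsion. We state the results here for $d=2$.

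1. **A fast algorithm** (Theorem 1). Every blur in the class of Definition 2 can be applied to inverse polynomial accuracy in $O(N^{1+\omega/6+\eta})$ operations. The bound $\omega\le9/4$ [20, 21] gives the exponent $11/8$. Strassen's algorithm already gives an exponent below $3/2$.

2. **A converse** (Theorem 2 and Corollary 3). Every such blur with nonzero torsion encodes independent matrix products of size about $N^{1/6}$, on almost $N$ entries in total. This holds for each fixed geometry, and in particular for each smooth depth map with nonzero gradient.

3. **An exact lower bound** (Theorem 4). On polynomial images, defocus with a non-constant polynomial depth map needs at least a constant times $N^{\omega/2}$ linear operations for some aperture. The exponent is attained by a tilted plane.

The equality $\omega=9/4$ is reported in [25], where it is attributed to OpenAI. We have not examined the proof of the lower bound $\omega\ge9/4$, and none of our proofs uses it. Granting it, Theorem 4 gives the superlinear lower bound $N^{9/8}$.

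All results are asymptotic, and we make no claim about running times on images of practical size.

### 1.2 Outline of the paper

Section 2 fixes the notation and the cost model. Section 3 defines the operators and their torsion. Section 4 states the results. Section 5 gives the local normal form and the algorithm. The remaining proofs are in Appendices A to D.

## 2 Notation

We set $\Omega=(-1/2,1/2)^d$ and $e(s)=\exp(2\pi i s)$. Images belong to the space $V_n$ of trigonometric polynomials with frequencies in $\{-n,\dots,n\}^d$. Its dimension is $N=(2n+1)^d$. An element of $V_n$ is stored through its Fourier coefficients or, equivalently up to an FFT, through its $N$ pixel values.

We count arithmetic operations on complex numbers. An algorithm may use precomputed constants that do not depend on its inputs. A linear map and its transpose have the same cost, up to a constant factor and the dimensions involved [6, Chapter 13].

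A bilinear map is identified with a trilinear form. The product of $q\times q$ matrices corresponds to
$$\mathcal M_q(\mathbf A,\mathbf B,\mathbf C)=\operatorname{tr}(\mathbf{ABC}),$$
and $s\odot\mathcal M_q$ denotes the sum of $s$ copies in disjoint variables.

**Definition 1 (Bilinear algorithms).** A bilinear algorithm of *rank* $R$ and *accuracy* $\epsilon$ for a trilinear form $\mathcal T$ is a triple of matrices such that
$$\Big|\mathcal T(u,k,v)-\sum_{l=1}^R(\mathbf P_1u)_l(\mathbf P_2k)_l(\mathbf P_3v)_l\Big|\le\epsilon\,\|u\|_2\|k\|_2\|v\|_2 .$$
Its *cost* is $R$ plus the cost of applying $\mathbf P_1$, $\mathbf P_2$ and $\mathbf P_3^T$.

A sequence of algorithms indexed by $n$ is *stable* if the entries of its matrices are bounded by a power of $n$. A sequence of forms $\mathcal T_n$ has *stable rank at most* $R_n$ if, for every $C$, it has a stable sequence of algorithms with accuracy $n^{-C}$ and rank at most $R_n$ for all large $n$.

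Stability says that $O(\log n)$ digits suffice. Windowed convolutions are bilinear algorithms. So are sparse wavelet representations with a pattern fixed in advance, whose rank is the size of the pattern.

For each $\eta>0$, tensor powers of a fixed identity give stable exact algorithms for $\mathcal M_q$ of cost $O(q^{\omega+\eta})$ [6, Chapter 15]. Since blurs are computed approximately, we also need the approximate exponent
$$\widetilde\omega=\inf\{\sigma:\ \mathcal M_q\text{ has stable rank at most }q^\sigma\}.$$
It satisfies $2\le\widetilde\omega\le\omega$. The first inequality holds because $\mathbf P_1$ must be injective. We do not know whether $\widetilde\omega=\omega$. By recursion and rounding, $\widetilde\omega=2$ would allow integer matrices with polynomially bounded entries to be multiplied exactly in $O(q^{2+\eta})$ operations.

## 3 Blurring operators and their geometry

### 3.1 A description by rays

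**Definition 2 (Geometric blurs).** A *geometry* consists of an open set $O\subset\Omega\times\Omega$ and two functions:

1. a $C^\infty$ map $\varphi:O\to\Omega$ whose partial Jacobians $\partial_x\varphi$ and $\partial_t\varphi$ are invertible;
2. a nonzero amplitude $a\in C_c^\infty(O)$.

For an *aperture* $k$, the blur $H_k$ is defined by
$$\int (H_ku)\,v=\mathcal T(u,k,v):=\iint a(x,t)\,u(x)\,k(t)\,v(\varphi(x,t))\,dx\,dt. \tag{1}$$
We let $\mathcal T_n$ be the restriction of $\mathcal T$ to $V_n^3$, and $\mathbf H_ku$ the orthogonal projection of $H_ku$ on $V_n$.

The ingredients have the following meaning.

- **Rays.** The ray leaving the source $x$ through the pupil point $t$ reaches the sensor at $\varphi(x,t)$.
- **Aperture.** The transmission $k(t)$ determines the shape of the PSF. It may oscillate at the pixel scale.
- **Attenuation.** The amplitude accounts for vignetting and for the field of view.

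The main example is *defocus*:
$$\varphi(x,t)=x+r(x)\,t. \tag{2}$$
Up to attenuation, the PSF at $x$ is the aperture dilated by $r(x)$. This factor is determined by the depth, so we call $r$ the depth map. The Jacobians are invertible when $r\ne0$ and $1+t\cdot\nabla r\neq0$. Definition 2 also allows rotations, shears and nonlinear distortions of the PSF.

**Remark 1.** Theorem 1 below also covers apertures that are finite measures, given their Fourier coefficients. By Lemma 8, for $u,v\in V_n$ and fixed $\delta>0$, the frequencies of $k$ above $n^{1+\delta}$ contribute less than any power of $1/n$ to (1).

### 3.2 Torsion

At a point of $O$, set $A=\partial_x\varphi$ and $B=\partial_t\varphi$. For $X,Y\in\mathbb R^d$, define
$$\beta(X,Y)=\partial_x\partial_t\varphi\,[A^{-1}X,B^{-1}Y],\qquad \tau(X,Y)=\beta(X,Y)-\beta(Y,X).$$
Up to normalization, $\tau$ is the classical torsion of the three-web formed by the level sets of $x$, $t$ and $\varphi$ [1].

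**Definition 3 (Torsion index).** The *torsion index* $p$ is half the largest rank of the skew form $c\cdot\tau$, over all $c\in\mathbb R^d$ and all points where $a\neq0$. Thus $0\le p\le d/2$.

If $\varphi=\gamma_3(\gamma_1(x)+\gamma_2(t))$ for diffeomorphisms $\gamma_j$, then $\beta$ is symmetric and $p=0$. This is the case treated by changes of variables.

For defocus, $\beta(X,Y)=\ell(X)Y$ with $\ell(X)=r^{-1}\nabla r\cdot A^{-1}X$, so $c\cdot\tau=\ell\wedge c$. In dimension $d\ge2$, defocus therefore has $p=1$ as soon as $\nabla r\ne0$ at a point where $a\ne0$.

## 4 Complexity of the blurring operator

The geometry is fixed in this section. Implied constants may depend on it, and on $\eta$ and $C$.

### 4.1 An upper bound for every geometry

**Theorem 1.** *Consider a geometry of torsion index $p$, and let $\eta,C>0$. There is a stable bilinear algorithm that, given $u,k\in V_n$, computes $\mathbf H_ku$ with error at most $N^{-C}\|u\|_2\|k\|_2$ in*
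$$O\Big(N^{\frac43+\frac{p(\omega-2)}{3d}+\eta}\Big)$$
*operations. In every dimension, this is at most $O(N^{1+\omega/6+\eta})$, hence $O(N^{11/8+\eta})$.*

*Proof.* See Appendix B. ∎

By transposition, the same bound holds for the adjoint.

### 4.2 A converse for every geometry with torsion

**Theorem 2.** *Consider a geometry of torsion index $p\ge1$. Set $\kappa=p/(3d)$, let $0<\eta<\kappa$ and $C>0$, and define*
$$q=\lfloor N^{\kappa-\eta}\rfloor,\qquad s=\lfloor N^{1-2\kappa-\eta}\rfloor .$$
*For large $n$, there are at most $N^\eta$ triples of linear maps $(\mathbf E_1^l,\mathbf E_2^l,\mathbf E_3^l)$ such that, for arguments of norm at most one,*
$$\Big|(s\odot\mathcal M_q)(\mathbf A,\mathbf B,\mathbf C)-\sum_l\mathcal T_n(\mathbf E_1^l\mathbf A,\mathbf E_2^l\mathbf B,\mathbf E_3^l\mathbf C)\Big|\le N^{-C}. \tag{3}$$
*These maps have polynomially bounded entries. They and their transposes can be applied in $O(N^{1+\eta})$ operations.*

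*Proof.* See Appendix C. ∎

In (3), the left factors are encoded in images and the right factors in apertures. The $s$ products are read from the blurred images by applying $(\mathbf E_3^l)^T$. The reduction applies to any blurring algorithm, bilinear or not. Since $sq^2$ is of order $N^{1-3\eta}$, an almost linear blurring algorithm gives an almost quadratic cost per product.

**Corollary 3.** *If $p\geq 1$ and $\mathcal T_n$ has stable rank at most $N^\rho$, then*
$$\rho\ge1+\frac{p(\widetilde\omega-2)}{3d}.$$
*In particular, let $d\ge2$ and consider defocus with $\nabla r\ne0$ at a point where $a\ne0$. Unless $\widetilde\omega=2$, its stable rank is not $N^{1+o(1)}$.*

*Proof.* See Appendix C. ∎

If $\widetilde\omega=\omega$, the torsion contributes the same term to the exponents of Theorem 1 and Corollary 3, and the two differ by $1/3$.

### 4.3 Exact computation with unlimited preprocessing

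Corollary 3 involves $\widetilde\omega$, and it does not cover methods that adapt their structure to $k$. In an exact setting, both restrictions can be removed.

Let $d=2$, and let $\Pi_n$ be the space of real polynomials of degree less than $n$. In this subsection, $N=\dim\Pi_n$. For a real polynomial $r$, the adjoint of defocus without attenuation is
$$G_kv(x)=\int v(x+r(x)t)\,k(t)\,dt .$$
It maps $\Pi_n$ into $\Pi_{n\max(1,\deg r)}$, which has dimension $O(N)$. No discretization error is involved.

A *linear program* is a sequence of operations $(y,y')\mapsto\gamma y+\gamma'y'$ with arbitrary real constants. Fix bases of the two polynomial spaces. Let $\mathrm{Cost}_n(r)$ be the least integer $S$ such that, for every nonnegative $k\in C_c(\Omega)$, some linear program with at most $S$ operations computes $G_k$ on $\Pi_n$. The program may depend on $k$ in any way.

**Theorem 4.** *If $r$ is a non-constant polynomial, then for all $n\ge6$ and any choice of bases,*
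$$\mathrm{Cost}_n(r)\ge\tfrac12\lfloor n/3\rfloor^{\omega}\gtrsim N^{\omega/2}.$$
*In the monomial bases, $\mathrm{Cost}_n(r)=O(N\log N)$ if $r$ is constant, and $\mathrm{Cost}_n(r)=N^{\omega/2+o(1)}$ if $r(x)=x_2$.*

*Proof.* See Appendix D. ∎

## 5 Reduction to twisted convolutions

### 5.1 Conventions

The spaces $V_n$ are nested, so it suffices to prove Theorems 1 and 2 when $n=m^3$ for an integer $m$. Then $N\asymp m^{3d}$. We fix a small $\delta>0$ and set
$$L=\lceil n^\delta\rceil .$$
The exponent in a factor $L^{O(1)}$ depends only on $d$. Such factors are absorbed in $N^\eta$ by taking $\delta$ small.

Inputs have norm at most one. A quantity is *tame* if it is bounded by a power of $n$. It is *negligible* if it can be made $O(n^{-C})$ for any prescribed $C$, by changing only the implied constants.

For tame $K\ge1$, a family of functions is *$K$-regular* if the supports lie in a fixed ball and
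$$\|\partial^\alpha F\|_\infty\le C_\alpha\,n^{C_0}K^{|\alpha|}\quad\text{for all }\alpha .$$
The constants are uniform over the family, and $C_0$ does not depend on $\alpha$.

### 5.2 A local normal form

Around a point $(x_0,t_0)$ where $a\ne0$, with $z_0=\varphi(x_0,t_0)$, we use the coordinates
$$X=mA(x-x_0),\qquad Y=mB(t-t_0),\qquad Z=m(z-z_0). \tag{4}$$

**Lemma 5 (Normal form).** *In these coordinates, the relation $z=\varphi(x,t)$ reads*
$$Z=X+Y+\frac{\Delta(X,Y)}m,\qquad\Delta=Q+\frac Em. \tag{5}$$
*Here $Q$ is quadratic. On any fixed ball, each derivative of $Q$ and $E$ is bounded uniformly in the base point and in large $m$. For every $c\in\mathbb R^d$,*
$$c\cdot Q(X,Y)=\sigma_1(X)+\sigma_2(Y)+\sigma_3(X+Y)+\Lambda(X,Y), \tag{6}$$
*where the $\sigma_j$ are quadratic forms with coefficients $O(|c|)$. In suitable orthonormal coordinates,*
$$\Lambda(X,Y)=\sum_{l=1}^p\lambda_lX_{2l}Y_{2l-1},\qquad0\le\lambda_l\lesssim|c|, \tag{7}$$
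*and the eigenvalues of $c\cdot\tau$ are the numbers $\pm i\lambda_l$ and $d-2p$ zeros.*

*Proof.* Equation (5) is Taylor's formula, and the part of $Q$ that is bilinear in $(X,Y)$ is $\beta$. The normal form of real skew matrices gives $\Lambda$ as in (7) with
$$\Lambda(X,Y)-\Lambda(Y,X)=c\cdot\tau(X,Y).$$
Hence $\Sigma=c\cdot\beta-\Lambda$ is symmetric. The identity $2\Sigma(X,Y)=\Sigma(X+Y,X+Y)-\Sigma(X,X)-\Sigma(Y,Y)$ gives (6). ∎

The terms $\sigma_j$ can be absorbed in the three arguments of the form. What remains is the *twisted convolution*
$$\mathcal J_\Lambda(F_1,F_2,F_3)=\iint F_1(X)F_2(Y)F_3(X+Y)\,e(\Lambda(X,Y))\,dX\,dY .$$
The next two lemmas compare it with matrix multiplication. Grids are taken in the coordinates of (7).

**Lemma 6 (Evaluation).** *Suppose that $0\le\lambda_l\lesssim m$ and that $F_1,F_2,F_3$ are $mL$-regular. From their samples on the grid of step $1/(mL^2)$, a stable bilinear algorithm of cost $m^{d+p(\omega-2)}L^{O(1)}$ evaluates $\mathcal J_\Lambda(F_1,F_2,F_3)$ with negligible error.*

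**Lemma 7 (Encoding).** *Set $\mu=m/L$ and $q_0=\lfloor\mu/L\rfloor$. Suppose that $\lambda_l\asymp\mu$ for $1\le l\le p$. There are linear maps $\mathbf A\mapsto F_1$, $\mathbf B\mapsto F_2$, $\mathbf C\mapsto F_3$ with $\mu$-regular values such that, up to a negligible error,*
$$\mathcal J_\Lambda(F_1,F_2,F_3)=\big(q_0^{d-2p}\odot\mathcal M_{q_0^p}\big)(\mathbf A,\mathbf B,\mathbf C).$$
*The samples of $F_j$ on a grid of step $\asymp1/(\mu L)$ can be computed with negligible error in $m^dL^{O(1)}$ operations.*

The proofs are in Appendices B and C.

### 5.3 The algorithm

> **Algorithm 1.** *Input:* $u,k\in V_n$, with $n=m^3$. *Output:* an approximation of $\mathbf H_ku$.
>
> 1. Split the spectra of the image, the aperture and the output into cubes of side $m^2$.
> 2. Split the support of $a$ into cells of diameter $O(1/m)$.
> 3. For each cell and each output cube, select the $L^{O(1)}$ pairs of input cubes that interact with it.
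> 4. Write each interaction as a sum of $L^{O(1)}$ twisted convolutions, using Lemma 5.
> 5. Evaluate these by matrix products, using Lemma 6, and accumulate the results.

There are $O(m^{2d})$ cells and $O(m^d)$ output cubes. With Lemma 6, this gives the cost $m^{4d+p(\omega-2)}L^{O(1)}$ of Theorem 1.

## 6 Conclusion

### 6.1 Brief summary

A smoothly deformed PSF acts, locally in space and frequency, by twisted convolution. Fast matrix multiplication therefore accelerates all the blurs of Definition 2, with no regularity assumption on the aperture. When the torsion is nonzero, the blur can in turn be used to multiply matrices. For defocus, any nonzero depth gradient has this effect.

### 6.2 Outlook

We have not determined the exact exponent of a general geometry, since a gap of at least $1/3$ separates Theorem 1 from Corollary 3. Moreover, Corollary 3 is superlinear only if $\widetilde\omega>2$, and we do not know how to deduce this from $\omega>2$.

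Some geometries have zero torsion without being convolutions in any coordinates. This already happens when $d=1$. For them, Theorem 1 gives the exponent $4/3$, and we have no obstruction to an almost linear algorithm.

## Appendix A. Regular functions

The following facts are standard. Part (iv) is the nonuniform FFT [10]. Separating the variables in a non-oscillatory factor, as in (iii), is also a basic step in fast algorithms for Fourier integral operators [7].

**Lemma 8.** *Let $F$ be $K$-regular.*

1. *(i) $\widehat F(\nu)$ is negligible for $|\nu|\ge KL$. The Fourier series of $F$, on a fixed cube containing its support, can be truncated at frequency $KL$ with negligible uniform error.*
2. *(ii) The rectangle rule of step $h\le1/(KL)$ computes $\int F$ with negligible error.*
3. *(iii) If $b(X,Y)$ is $1$-regular on $\mathbb R^{2d}$, then up to a negligible error*
$$b(X,Y)=\chi(X)\chi(Y)\sum_{\nu,\nu'}b_{\nu\nu'}\,e(\nu\cdot X)\,e(\nu'\cdot Y).$$
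*The coefficients are tame. The cutoff $\chi$ and the set of $O(L^{2d})$ frequencies are the same for the whole family.*
4. *(iv) A trigonometric polynomial of degree $K$ in $d$ variables, with tame coefficients, can be evaluated at $J$ prescribed points with negligible error in $(K^d+J)L^{O(1)}$ operations. The linear map used has tame entries.*

*Proof.* Integration by parts gives $|\widehat F(\nu)|\le C_jn^{C_0}(K/|\nu|)^j$ for all $j$. This proves (i), and (ii) follows by Poisson summation. Part (iii) is (i) with $K=1$, on a cube large enough to contain the support of $\chi\otimes\chi$.

For (iv), rescale the period to one. Take a Schwartz function $w$ such that $\widehat w$ equals one on $[-1/4,1/4]^d$ and is supported in $(-1/2,1/2)^d$. Then
$$f(X)=\sum_{l\in\mathbb Z^d}f\big(l/(4K)\big)\,w(4KX-l).$$
One FFT gives the samples, and the terms with $|4KX-l|>L$ have a negligible sum. ∎

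By (i), (ii) and (iv), we can pass between grid samples and Fourier coefficients of a $K$-regular function in $K^dL^{O(1)}$ operations. At the same cost, we can differentiate it, rotate it, or multiply it by a known $K$-regular function.

## Appendix B. Proof of Theorem 1

### Proof of Lemma 6

Apply Lemma 8(ii) with step $h=1/(mL^2)$. The indices of the samples of $F_1$ and $F_2$ range over a cube of side $M=O(mL^2)$. Translating this cube to $[0,M)^d$ introduces phases that depend on only one of the two indices, and we absorb them in the samples.

The resulting form is the tensor product of $d-2p$ ordinary convolutions in one variable and of $p$ forms
$$\mathcal S_\theta(f,g,w)=\sum_{i,j\in[0,M)^2}f_i\,g_j\,w_{i+j}\,e(\theta\,i_2j_1).$$
Here $\theta=\lambda_lh^2$, so $0\le\theta\le1/M$ for large $n$. A tensor product of algorithms can be applied one factor at a time. It therefore suffices to evaluate $\mathcal S_\theta$ at cost $M^\omega L^{O(1)}$, uniformly in $\theta$.

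*Step 1: replacing the twist by a root of unity.* If $\theta\le M^{-2}$, set $D=M$ and $q=1$. Otherwise set
$$D=\Big\lfloor\frac1{\theta M}\Big\rfloor,\qquad y=\frac1{\theta D^2},\qquad q=\lceil y\rceil .$$
In the second case $1/2\le\theta DM\le1$, so $M/D\le y\le2M/D$. In both cases $M/D\le q\le3M/D$.

Write $i=Di'+i''$ and $j=Dj'+j''$, with $i'',j''\in[0,D)^2$. The coordinates of $i'$ and $j'$ lie in $[0,M/D)$. We have
$$\theta i_2j_1-\frac{i_2'j_1'}q=\Big(\theta D^2-\frac1q\Big)i_2'j_1'+\theta\,i_2''j_1+\theta D\,i_2'j_1'' .$$
Each term on the right is a function of $i$ times a function of $j$, and has absolute value at most one. For the last two terms this follows from $\theta DM\le1$. The first term vanishes when $D=M$. Otherwise it is bounded using $0\le1/y-1/q\le y^{-2}$ and $i_2'j_1'\le y^2$.

Expand the exponentials of these three terms to order $L$. With negligible error, $\mathcal S_\theta$ becomes a sum of $O(L^3)$ forms with twist $e(i_2'j_1'/q)$, in which $f$ and $g$ are multiplied by bounded known factors.

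*Step 2: removing the commutative variables.* Regard $w_{i+j}$ as a function of $(i'+j',\,i''+j'')$. The twist no longer involves $i''$ or $j''$. A Fourier transform of size $2D\times2D$ in these variables leaves $4D^2$ forms
$$\sum_{i',j'\in[0,q)^2}f_{i'}\,g_{j'}\,w_{i'+j'}\,e(i_2'j_1'/q).$$
Split the range of each coordinate of $i'$ and $j'$ into two intervals of at most $\lceil q/2\rceil$ integers. On each of the at most $16$ pieces, $i'+j'$ is determined by its residue modulo $q$. We may therefore take all indices in $(\mathbb Z/q\mathbb Z)^2$.

*Step 3: a matrix product.* Let $\mathbf U$ be the cyclic shift on $\mathbb C^q$, let $\mathbf V=\operatorname{diag}(e(l/q))_l$, and set $\pi(i)=\mathbf U^{i_1}\mathbf V^{i_2}$. Then
$$\pi(i)\pi(j)=e(i_2j_1/q)\,\pi(i+j),\qquad\operatorname{tr}\big(\pi(i)\pi(j)^*\big)=q\,\mathbf 1_{i=j}.$$
Each piece thus equals
$$\mathcal M_q\Big(\sum_if_i\pi(i),\ \sum_jg_j\pi(j),\ \frac1q\sum_lw_l\pi(l)^*\Big).$$
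The three matrices are formed with one FFT per cyclic diagonal.

The total cost is $D^2q^{\omega+\delta}L^{O(1)}\le M^\omega L^{O(1)}$, because $Dq\le3M$ and $\omega\ge2$. All the maps used have tame entries. ∎

### Proof of Theorem 1

*Step 1: localization.* A partition of unity at scale $1/m$ writes $a$ as a sum of $O(m^{2d})$ nonzero functions $a_i$. For each of them, choose a base point where $a_i\ne0$ and use the coordinates (4). In these coordinates, the $a_i$ are $1$-regular.

Grouping Fourier coefficients gives
$$u(x)=\sum_{c\in\mathbb Z^d,\ |c|_\infty\le m}e(m^2c\cdot x)\,u_c(x),\qquad u_c\in V_{m^2},$$
and likewise for $k$ and $v$. Consider the term of (1) that involves $a_i$, $u_{c'}$, $k_{c''}$ and $v_c$. By (5), it is a known bounded constant times
$$\iint e(m\xi\cdot X+m\xi'\cdot Y)\ \Big[a_i\,u_{c'}(x)\,k_{c''}(t)\,v_c(\varphi(x,t))\,e(c\cdot\Delta)\Big]\,dX\,dY, \tag{8}$$
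where $\xi=A^{-T}c'+c$ and $\xi'=B^{-T}c''+c$.

The bracket is $m$-regular. By Lemma 8(i), the term is negligible unless $|\xi|,|\xi'|\le L$. For each pair $(i,c)$, this leaves $O(L^{2d})$ pairs $(c',c'')$. Hence $O(m^{3d}L^{2d})$ terms remain.

*Step 2: reduction of one term.* The function $w(Z)=v_c(z_0+Z/m)$ has frequencies in $[-m,m]^d$. The coefficients of
$$w_\alpha=(2\pi im)^{-|\alpha|}\partial^\alpha w$$
are therefore no larger than those of $w$. Expanding each exponential gives, with negligible error on the support of $a_i$,
$$w\Big(X+Y+\frac\Delta m\Big)=\sum_{|\alpha|\le L}w_\alpha(X+Y)\,\frac{(2\pi i\Delta)^\alpha}{\alpha!}.$$

The functions
$$b_\alpha=a_i\,e(c\cdot E/m)\,\frac{(2\pi i\Delta)^\alpha}{\alpha!}$$
are $1$-regular uniformly in $\alpha$. Indeed, $|c|\lesssim m$, and their derivatives of order $j$ are bounded by $C_j(1+|\alpha|)^jC^{|\alpha|}/\alpha!$.

Apply Lemma 8(iii) to each $b_\alpha$, and apply (6) to $e(c\cdot Q)$. Then (8) becomes a linear combination, with tame coefficients, of $L^{O(1)}$ forms $\mathcal J_\Lambda(F_1,F_2,F_3)$, where
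$$\begin{aligned}
F_1(X)&=\chi(X)\,e\big((m\xi+\nu)\cdot X+\sigma_1(X)\big)\,u_{c'}(x_0+A^{-1}X/m),\\
F_2(Y)&=\chi(Y)\,e\big((m\xi'+\nu')\cdot Y+\sigma_2(Y)\big)\,k_{c''}(t_0+B^{-1}Y/m),\\
F_3(Z)&=\widetilde\chi(Z)\,e\big(\sigma_3(Z)\big)\,w_\alpha(Z).
\end{aligned}$$
Here $\widetilde\chi$ is a fixed cutoff equal to one on $\operatorname{supp}\chi+\operatorname{supp}\chi$. These three functions are $mL$-regular, so Lemma 6 applies.

*Step 3: cost.* Up to known factors, the required samples are values of $u_{c'}$, $k_{c''}$ and the normalized derivatives of $v_c$. These are $m^dL^{O(1)}$ trigonometric polynomials of degree $m^2$, evaluated at $m^{4d}L^{O(1)}$ points in total. By Lemma 8(iv), this costs $m^{4d}L^{O(1)}$ operations. The maps that act on $v$ are applied in transposed form.

The twisted convolutions cost
$$m^{3d}\cdot m^{d+p(\omega-2)}L^{O(1)}=N^{\frac43+\frac{p(\omega-2)}{3d}}L^{O(1)} .$$
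There are polynomially many negligible errors, and all coefficients are tame. Taking $\delta$ small proves the first bound. The others follow from $p\le d/2$ and $\omega\le9/4$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 3

### Proof of Lemma 7

By taking tensor products, it suffices to treat one twisted pair of coordinates and one untwisted coordinate. Fix a nonnegative $b\in C_c^\infty(0,1)$ with $\int b^2=1$. The functions
$$b_i(y)=\sqrt{q_0}\,b(q_0y-i),\qquad0\le i<q_0,$$
are orthonormal and have disjoint supports.

*A twisted pair.* We use the correspondence between twisted convolution and composition of kernels [13]. To a matrix $\mathbf A$, associate $K_{\mathbf A}(y,y')=\sum_{i,j}\mathbf A_{ij}b_i(y)b_j(y')$. For the twist $\lambda X_2Y_1$, set
$$\begin{aligned}
F_1(X)&=\int K_{\mathbf A}(y,y+X_2)\,e(-\lambda yX_1)\,dy,\\
F_2(Y)&=\int K_{\mathbf B}(y,y+Y_2)\,e(-\lambda yY_1)\,dy,\\
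F_3(Z)&=\lambda^2\int K_{\mathbf C}(y+Z_2,y)\,e(\lambda yZ_1)\,dy .
\end{aligned}$$
Fourier inversion in $X_1$ and $Y_1$ gives
$$\mathcal J_\Lambda=\iiint K_{\mathbf A}(y,y+X_2)\,K_{\mathbf B}(y+X_2,y+X_2+Y_2)\,K_{\mathbf C}(y+X_2+Y_2,y)\,dy\,dX_2\,dY_2 .$$
By orthonormality, this equals $\operatorname{tr}(\mathbf{ABC})$.

The function $F_1$ vanishes for $|X_2|\ge1$, and each differentiation costs a factor $O(\mu)$. Since $q_0/\lambda\lesssim1/L$, integration by parts in $y$ gives
$$|F_1(X)|\le C_jn^{C_0}(L|X_1|)^{-j}\quad\text{for every }j.$$
A fixed cutoff equal to one on $|X_1|\le1$ therefore changes $F_1$ negligibly in $L^1$ and $L^\infty$, and makes it $\mu$-regular. The same holds for $F_2$ and $F_3$.

To compute samples, fix $X_2$, apply Lemma 8(ii) in $y$, and then apply Lemma 8(iv) in $X_1$. Each value of $K_{\mathbf A}$ involves at most one entry of $\mathbf A$. The total cost is $m^2L^{O(1)}$.

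*An untwisted coordinate.* For vectors $\mathbf A,\mathbf B,\mathbf C\in\mathbb C^{q_0}$, set
$$F_1(X)=\int\sum_i\mathbf A_ib_i(y)\,e(-\mu yX)\,dy.$$
Define $F_2$ in the same way, and $F_3$ with the opposite sign in the phase. Fourier inversion gives
$$\iint F_1(X)F_2(Y)F_3(X+Y)\,dX\,dY=\frac{\sqrt{q_0}\int b^3}{\mu^2}\ \sum_i\mathbf A_i\mathbf B_i\mathbf C_i .$$
Divide $F_3$ by the constant in front. The cutoff and the sampling are handled as before. ∎

### Cells that do not interact

We now choose cells that support independent products. Progression-free sets play this role in [9]. Here there is no group, so we apply Behrend's construction at every scale to the linearization of $\varphi$.

**Lemma 9.** *Let $U$ be a product of two open balls with closure in $O$, and let $\delta>0$. For all small $\varepsilon>0$, there are at least $\varepsilon^{-d+\delta}$ points $(x_i,t_i)\in U$ such that*
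$$|\varphi(x_i,t_j)-\varphi(x_l,t_l)|\ge\varepsilon\quad\text{unless }i=j=l .$$

*Proof.* By [3], the set $\{1,\dots,K\}$ has a subset of size $K^{1-o(1)}$ without nontrivial three-term progressions. Let $S\subset\mathbb Z^d$ be its $d$-th Cartesian power. In $S$, the equation $s+s'=2s''$ forces $s=s'=s''$.

Set $h_g=h_0(\Gamma K)^{-g}$, where $\Gamma\ge2$. Build a tree rooted at the center of $U$. A node $(x,t)$ of depth $g$ has the children
$$(x+h_gA^{-1}s,\ t+h_gB^{-1}s),\qquad s\in S,$$
where $A$ and $B$ are the Jacobians at that node. All nodes lie within $O(Kh_0)$ of the root, hence in $U$ if $h_0$ is small. The descendants of each of these children lie within $O(Kh_{g+1})=O(h_g/\Gamma)$ of it. The implied constants depend only on $\varphi$ and $U$.

Take three leaves $i,j,l$ that are not all equal. Let $g$ be the depth of their last common ancestor, and let $s,s',s''$ label the children from which they descend. These labels are not all equal. Taylor's formula at the ancestor gives
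$$\varphi(x_i,t_j)-\varphi(x_l,t_l)=h_g(s+s'-2s'')+O\big(h_g/\Gamma+K^2h_g^2\big).$$
The integer vector $s+s'-2s''$ is nonzero.

Choose $\Gamma$ large. Next choose $K$ such that $\log|S|/\log(\Gamma K)>d-\delta$. Finally, choose $h_0$ small. The difference above then has norm at least $h_g/2$.

Stop the tree at the largest depth $G$ with $h_G\ge2\varepsilon$. For small $\varepsilon$, it has $|S|^G\ge\varepsilon^{-d+\delta}$ leaves. ∎

### Proof of Theorem 2

*Step 1: cells and frequencies.* Choose a point where $a\ne0$ and a direction $c$ for which $c\cdot\tau$ has rank $2p$. By continuity, there are a neighborhood $U$ as in Lemma 9 and an open cone $\mathcal C$ with two properties:

- $|a|$ is bounded below on a neighborhood of $\overline U$;
- $\lambda_1,\dots,\lambda_p\asymp|c|$ at all points of $U$ and for all $c\in\mathcal C$.

Lemma 9 with $\varepsilon=L/m$ gives points $(x_i,t_i)$, $i\in I$, with $|I|\ge m^dL^{-O(1)}$. The points $z_i=\varphi(x_i,t_i)$ are $\varepsilon$-separated, so also $|I|\lesssim m^d$. Let $X^i,Y^i,Z^i$ be the coordinates (4) at $(x_i,t_i)$.

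Set $\mu=m/L$. Let $c$ range over the points of $\mathbb Z^d\cap\mathcal C$ with $\mu\le|c|\le2\mu$. Their number is of order $\mu^d$.

*Step 2: the cells do not interact.* Given $\mu$-regular functions $f_{ic},g_{ic},w_{ic}$, define
$$\begin{aligned}
u&=\sum_{i,c}e(-mc\cdot X^i)\,f_{ic}(X^i),\\
k&=\sum_{i,c}e(-mc\cdot Y^i)\,g_{ic}(Y^i),\\
v&=\sum_{i,c}e(mc\cdot Z^i)\,w_{ic}(Z^i).
\end{aligned} \tag{9}$$
These functions are supported in $\Omega$ and are $m^2\mu$-regular. Since $m^2\mu L=n$, Lemma 8(i) allows us to replace them by their projections on $V_n$.

Expand $\mathcal T(u,k,v)$. A term with cell indices $(i,j,l)$ requires $x$, $t$ and $\varphi(x,t)$ to lie within $O(1/m)$ of $x_i$, $t_j$ and $z_l$. For large $n$, Lemma 9 shows that it vanishes unless $i=j=l$.

Suppose that $i=j=l$, and let $c',c'',c$ be the frequency indices of $u,k,v$. By (5), the integrand is a $\mu$-regular function times
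$$e\big(m(c-c')\cdot X+m(c-c'')\cdot Y\big).$$
Since $m=\mu L$, the term is negligible unless $c=c'=c''$. Hence, up to a negligible error,
$$\mathcal T(u,k,v)=\sum_{i,c}\mathcal D_{ic}(f_{ic},g_{ic},w_{ic}), \tag{10}$$
where
$$\mathcal D_{ic}(f,g,w)=\iint b_{ic}(X,Y)\,f(X)\,g(Y)\,w(Z)\,e(c\cdot Q)\,dX\,dY,\qquad b_{ic}=\frac{a\;e(c\cdot E/m)}{m^{2d}\,|\det A\det B|},$$
and $Z$ is given by (5).

*Step 3: removing the distortion.* For each pair $(i,c)$, Lemma 7 encodes an independent copy of $q_0^{d-2p}\odot\mathcal M_{q_0^p}$ in functions $F_1,F_2,F_3$. Set
$$f=F_1\,e(-\sigma_1),\qquad g=F_2\,e(-\sigma_2),\qquad w=F_3\,e(-\sigma_3).$$
These functions are $\mu$-regular, and (6) gives
$$\mathcal J_\Lambda(F_1,F_2,F_3)=\iint f(X)\,g(Y)\,w(X+Y)\,e(c\cdot Q)\,dX\,dY .$$

We have $X+Y=Z-\Delta/m$ and $\mu/m=1/L$. Taylor's formula of a fixed order $J$ therefore gives
$$w(X+Y)=\sum_{|\alpha|<J}m^{-|\alpha|}\partial^\alpha w(Z)\,\frac{(-\Delta)^\alpha}{\alpha!}+O(n^{C_0}L^{-J}).$$
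The remainder is negligible for large $J$.

Since $|a|$ is bounded below, the function $(-\Delta)^\alpha/(\alpha!\,b_{ic})$ agrees on $\operatorname{supp}f\times\operatorname{supp}g$ with a $1$-regular function. Let $\gamma^{ic}_{\alpha\nu\nu'}$ be its coefficients in Lemma 8(iii), and write $e_\nu(X)=e(\nu\cdot X)$. Up to a negligible error,
$$\mathcal J_\Lambda(F_1,F_2,F_3)=\sum_{\alpha,\nu,\nu'}\mathcal D_{ic}\big(\gamma^{ic}_{\alpha\nu\nu'}\,e_\nu f,\ e_{\nu'}g,\ m^{-|\alpha|}\partial^\alpha w\big). \tag{11}$$

All arguments on the right are $\mu$-regular, because $L\le\mu$. The set of $O(L^{2d})$ indices $(\alpha,\nu,\nu')$ does not depend on $(i,c)$. Sum (11) over $(i,c)$, and apply (10) once for each index $(\alpha,\nu,\nu')$. This expresses the sum of all the encoded forms through $O(L^{2d})$ values of $\mathcal T_n$. In each of them, $u$, $k$ and $v$ depend linearly on $\mathbf A$, $\mathbf B$ and $\mathbf C$ respectively.

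*Step 4: sizes and cost.* The matrices have size
$$q_0^p\ge m^pL^{-O(1)}=N^\kappa L^{-O(1)}.$$
The number of independent products is of order
$$|I|\,\mu^d\,q_0^{d-2p}\ge m^{3d-2p}L^{-O(1)}=N^{1-2\kappa}L^{-O(1)} .$$
For small $\delta$, these numbers exceed $q$ and $s$. Setting the extra entries to zero gives (3).

It remains to compute (9). By Lemmas 7 and 8, the Fourier coefficients of each argument in (11), on a fixed cube of integer side, cost $m^dL^{O(1)}$ operations. There are $O(m^{2d})$ pairs $(i,c)$.

Multiplication by $e(\pm mc\cdot X)$ shifts these coefficients. For fixed $i$, the sum over $c$ is thus represented on the cube by a trigonometric polynomial of degree $O(m^2)$. Lemma 8(iv) evaluates it at the $O(m^{2d})$ pixels of the cell in $m^{2d}L^{O(1)}$ operations.

The total cost is $m^{3d}L^{O(1)}=NL^{O(1)}$, and all the maps have tame entries. ∎

### Proof of Corollary 3

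We follow Schönhage's recursion [23], keeping track of the accuracy. Fix $\eta$, and let $s,q$ be as in Theorem 2. By that theorem, $s\odot\mathcal M_q$ has stable rank at most $sg$, where $g=\lceil N^{\rho+\eta}/s\rceil$.

We claim that, for each fixed $j$, the form $s\odot\mathcal M_{q^j}$ has stable rank at most $sg^j$. Suppose that this holds for $j$. Apply a sufficiently accurate algorithm for it to matrices whose entries are $q\times q$ blocks. The error grows by a factor at most $q^3$. We obtain an approximation of $s\odot\mathcal M_{q^{j+1}}$ by $sg^j$ values of $\mathcal M_q$ at tame arguments.

Evaluate these values in $g^j$ groups of $s$, using an algorithm for $s\odot\mathcal M_q$. We choose its accuracy after the first algorithm, so as to absorb the size of the arguments. The composite algorithm is stable and has rank at most $sg^{j+1}$. This proves the claim.

Every large matrix size $q'$ can be padded to one of the sizes $q^j$, with $q^j=(q')^{1+o(1)}$. Hence
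$$\widetilde\omega\le\limsup_{n\to\infty}\frac{\log s+j\log g}{j\log q}.$$
Letting $j\to\infty$ gives
$$(\kappa-\eta)\,\widetilde\omega\le\max(0,\ \rho-1+2\kappa+2\eta).$$
The left side is positive. Letting $\eta\to0$ therefore yields $\rho\ge1+\kappa(\widetilde\omega-2)$. The statement on defocus follows from Section 3.2. ∎

## Appendix D. Proof of Theorem 4

On $\Pi_n$, the operator $G_k$ depends on $k$ only through the functional $\mathsf m:P\mapsto\int Pk$, which belongs to $\Pi_n^*$. Let $\mathbf G(\mathsf m)$ be its matrix. It is linear in $\mathsf m$.

*Step 1: preprocessing does not lower the rank.* This step is in the spirit of the Jacobian arguments for generic linear maps in [6].

The functionals that come from nonnegative apertures form a convex cone. No nonzero polynomial is annihilated by all of them, so this cone has nonempty interior in $\Pi_n^*$.

Let $S=\mathrm{Cost}_n(r)$. Up to the values of their constants, there are finitely many linear programs with $S$ operations. Each computes a matrix $\boldsymbol\Gamma(\gamma)$ that is polynomial in its constants $\gamma\in\mathbb R^{2S}$. The corresponding semialgebraic sets
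$$\{\mathsf m:\ \boldsymbol\Gamma(\gamma)=\mathbf G(\mathsf m)\text{ for some }\gamma\}$$
cover the cone, so one of them has nonempty interior.

A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset [26, Chapters 6 and 7]. On some open set, there is therefore a $C^1$ map $\gamma(\mathsf m)$ with $\boldsymbol\Gamma(\gamma(\mathsf m))=\mathbf G(\mathsf m)$. Differentiating at one point gives, for every $\mathsf m'\in\Pi_n^*$,
$$\mathbf G(\mathsf m')=\sum_{l=1}^{2S}d\gamma_l(\mathsf m')\,\frac{\partial\boldsymbol\Gamma}{\partial\gamma_l}.$$

Each matrix $\partial\boldsymbol\Gamma/\partial\gamma_l$ has rank at most one. Indeed, it is the product of the linear form that $\gamma_l$ multiplies and of the vector describing how that operation affects the outputs. Hence the bilinear map $(\mathsf m,v)\mapsto\mathbf G(\mathsf m)v$ has rank at most $2S$. This conclusion does not depend on the bases.

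*Step 2: degeneration to a matrix product.* After the same linear change of coordinates in $x$ and $t$, we may assume that $\varrho(X_2)=r(0,X_2)$ is not constant. For $\varepsilon\ne0$, substitute
$$x=(\varepsilon X_1,X_2),\qquad t=(\varepsilon Y_1,Y_2/\varepsilon),\qquad v(z)=V(z_1/\varepsilon,\varepsilon z_2).$$
These substitutions are invertible linear maps on the three spaces, so they preserve the rank. With $\mathsf m$ now acting on the variable $Y$, the bilinear map becomes
$$(\mathsf m,V)\mapsto\mathsf m\Big[V\big(X_1+r(\varepsilon X_1,X_2)Y_1,\ \varepsilon X_2+r(\varepsilon X_1,X_2)Y_2\big)\Big].$$
As $\varepsilon\to0$, it converges to
$$(\mathsf m,V)\mapsto\mathsf m\big[V(X_1+\varrho Y_1,\ \varrho Y_2)\big]. \tag{12}$$

For $0\le i\le j\le l<n$, write
$$V(Z)=\sum_{l,i}\mathbf A_{li}\,\frac{Z_1^{l-i}Z_2^{i}}{(l-i)!},\qquad\mathbf B_{ij}=\frac{\mathsf m[Y_1^{j-i}Y_2^{i}]}{(j-i)!}.$$
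The entries $\mathbf A_{li}$ and $\mathbf B_{ij}$ are independent coordinates on $\Pi_n$ and $\Pi_n^*$. By the binomial formula, (12) equals
$$\sum_{0\le j\le l<n}\Big(\sum_{i\le j}\mathbf A_{li}\mathbf B_{ij}\Big)\frac{X_1^{l-j}\varrho(X_2)^j}{(l-j)!}. \tag{13}$$
Since $\varrho$ is not constant, the polynomials $X_1^{l-j}\varrho^j$ are linearly independent.

Let $q=\lfloor n/3\rfloor$, and keep only the indices $i\in[0,q)$, $j\in[q,2q)$ and $l\in[2q,3q)$. Then (13) is the product of two arbitrary $q\times q$ matrices. Thus $\mathcal M_q$ is a limit of forms of rank at most $2S$. Bini's theorem [4], [6, Chapter 15] states that if $\mathcal M_q$, with $q\ge2$, is a limit of forms of rank at most $R$, then $q^\omega\le R$. Hence $2S\ge q^\omega$.

*Step 3: the upper bounds.* If $r=x_2$, set $Y=(t_1,1+t_2)$. Then $G_k$ is exactly (12) with $\varrho=X_2$. By (13), it is computed by one product of $n\times n$ matrices and $O(N)$ rescalings. For fixed $k$, this is a linear program with $N^{\omega/2+o(1)}$ operations.

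If $r$ is constant, then
$$G_k\frac{x^\alpha}{\alpha!}=\sum_{\alpha'\le\alpha}\frac{r^{|\alpha'|}\,\mathsf m[t^{\alpha'}]}{\alpha'!}\ \frac{x^{\alpha-\alpha'}}{(\alpha-\alpha')!}.$$
On the rescaled coefficients, this is a discrete correlation in two variables. The FFT computes it in $O(N\log N)$ operations. ∎
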